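# A SHORT CONVERGENCE PROOF FOR THE SELF-ADAPTIVE POPOV METHOD FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Variational inequality; Pseudomonotonicity; Popov's method; Self-adaptive step size; Lyapunov function

**ABSTRACT**

Linh and Thang proved that every infinite sequence generated by their self-adaptive Popov method converges to a solution, provided that the variational inequality in $\mathbb{R}^M$ is solvable and its mapping is pseudomonotone and Lipschitz continuous. We give a short, self-contained proof of this theorem. A single residual bounds the error of an iteration, measures the decrease of a Lyapunov function, and shows that cluster points are solutions. The proof covers the parameter range $0<\rho<\frac12$, which contains the original range $0<\rho<\frac13$. The descent inequality on which it rests is known for other step-size rules, so the contribution is a more economical complete argument and not a new estimate.

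## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb{R}^M$ and a mapping $A:C\to\mathbb{R}^M$, consider the problem

$$\text{find } x^*\in C \text{ with } \langle A(x^*),w-x^*\rangle\ge 0\quad\text{for all } w\in C. \tag{VI(A,C)}$$

Optimality conditions, saddle points and Nash equilibria can all be written in this form. For a pseudomonotone, $L$-Lipschitz mapping, the classical method is that of Korpelevich [1]:

$$y^n=P_C(x^n-\lambda A(x^n)),\qquad x^{n+1}=P_C(x^n-\lambda A(y^n)). \tag{1}$$

It evaluates $A$ twice per iteration. Popov [2] saved one evaluation by reusing the previous one:

$$y^n=P_C(x^n-\lambda A(y^{n-1})),\qquad x^{n+1}=P_C(x^n-\lambda A(y^n)). \tag{2}$$

He proved convergence for saddle-point problems when $\lambda<\frac1{3L}$. A recent exposition of his proof is in [3, Section 4]. Hsieh, Iutzeler, Malick and Mertikopoulos [4] obtained an ergodic rate for monotone problems when $\lambda<\frac1{2L}$. See also [5] for the pseudomonotone case.

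These step sizes depend on $L$. Building on Hai [6], Linh and Thang [7] removed this dependence by shrinking the step whenever a test with parameter $\rho\in(0,\frac13)$ fails. Their Theorem 3.1 states that, for a solvable pseudomonotone Lipschitz problem, every infinite run converges to a solution.

We prove that theorem for all $\rho\in(0,\frac12)$. The proof is organized around the residual

$$r_n=\|x^n-y^n\|^2+\|x^n-y^{n-1}\|^2,$$

which involves exactly the three points of the first equation in (2). It controls the error caused by reusing $A(y^{n-1})$. Once it tends to zero, one can pass to the limit in that equation with no further estimate.

The ingredients come from earlier work. The pairing of two projection inequalities and the return to a cluster point go back to Popov [2]. Bounding the error through nonexpansiveness is familiar from optimistic online learning [8]. The closest work is that of Greenberg and Loizou [9, Section 2.2 and Appendix E.1.3]. They use the same Lyapunov function and the descent inequality (6) below to obtain rates for monotone problems under other step-size rules.

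The resulting proof is shorter than the complete proofs in [7] and [3, Section 4]; Remark 3.1 lists the steps that disappear. We do not claim to have simplified the descent inequality of [9] itself, and we have not compared our proof with that of [5].

Section 2 collects the facts about projections that are needed. Section 3 contains the algorithm, the proof and an example.

## 2. Preliminaries

For $u\in\mathbb{R}^M$, let $P_C(u)$ be the point of $C$ nearest to $u$. The following facts are standard [10].

**Proposition 2.1.** *For all $u,v\in\mathbb{R}^M$ and $w\in C$:*

(i) $\langle u-P_C(u),P_C(u)-w\rangle\ge0$;

(ii) $\|P_C(u)-P_C(v)\|\le\|u-v\|$.

*Proof.* Put $p=P_C(u)$ and $q=P_C(v)$. The function $t\mapsto\|u-p-t(w-p)\|^2$ on $[0,1]$ is smallest at $t=0$, so its derivative there is nonnegative. This is (i). Adding (i) for $(u,q)$ and for $(v,p)$ gives $\|p-q\|^2\le\langle u-v,p-q\rangle$, which implies (ii). ∎

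**Definition 2.1.** The mapping $A$ is

1. *pseudomonotone* on $C$ if, for $y,z\in C$, the inequality $\langle A(z),y-z\rangle\ge0$ implies $\langle A(y),y-z\rangle\ge0$;
2. *$L$-Lipschitz continuous* on $C$, where $L>0$, if $\|A(y)-A(z)\|\le L\|y-z\|$ for all $y,z\in C$.

We use Proposition 2.1(i) in its usual three-point form.

**Lemma 2.1.** *If $x,g\in\mathbb{R}^M$, $p=P_C(x-g)$ and $w\in C$, then*

$$\|p-w\|^2+\|p-x\|^2\le\|x-w\|^2+2\langle g,w-p\rangle .$$

*Proof.* The right side minus the left side equals $2\langle x-g-p,\,p-w\rangle\ge0$. ∎

The solution set of VI(A,C) is denoted by $\mathrm{Sol}(A,C)$. As in [7], it is assumed to be nonempty.

## 3. Main Results

**Assumption 3.1.**

(A1) $A$ is pseudomonotone on $C$.

(A2) $A$ is $L$-Lipschitz continuous on $C$ for some $L$, which the algorithm does not use.

The algorithm is that of [7], with a wider range for $\rho$.

**Algorithm 3.1.**

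**Step 0.** Take $x^0,y^0,y^{-1}\in C$, $\lambda_0>0$, $\delta\in(0,1)$, $\rho\in(0,\frac12)$ and $n=0$.

**Step 1.** Put

$$x^{n+1}=P_C(x^n-\lambda_nA(y^n)),\qquad y^{n+1}=P_C(x^{n+1}-\lambda_nA(y^n)).$$

Put $\lambda_{n+1}=\lambda_n$ if the test

$$\lambda_n\|A(y^n)-A(y^{n-1})\|\le\rho\|y^n-y^{n-1}\| \tag{3}$$

holds, and $\lambda_{n+1}=\delta\lambda_n$ otherwise.

**Step 2.** Stop if $x^{n+1}=y^n$. Otherwise increase $n$ by one and return to Step 1.

As in [7], the theorem concerns infinite runs.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\mathrm{Sol}(A,C)\neq\emptyset$. Then every infinite sequence $\{x^n\}$ generated by Algorithm 3.1 converges to a point of $\mathrm{Sol}(A,C)$.*

*Proof.* Each failure of (3) multiplies the step by $\delta$, and (3) cannot fail once $\lambda_n\le\rho/L$. So it fails only finitely often, and $\lambda_n$ is eventually a constant $\lambda>0$. Write $g^n=\lambda A(y^n)$. There is an index $N$ such that, for all $n\ge N$,

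$$x^{n+1}=P_C(x^n-g^n),\qquad y^n=P_C(x^n-g^{n-1}),\qquad \|g^n-g^{n-1}\|\le\rho\|y^n-y^{n-1}\|. \tag{4}$$

For $n\ge N$ and $z\in\mathrm{Sol}(A,C)$, set

$$V_n(z)=\|x^n-z\|^2+\|x^n-y^{n-1}\|^2,\qquad r_n=\|x^n-y^n\|^2+\|x^n-y^{n-1}\|^2 .$$

Apply Lemma 2.1 to $x^{n+1}$ with $w=z$, and to $y^n$ with $w=x^{n+1}$:

$$\begin{aligned}
\|x^{n+1}-z\|^2+\|x^{n+1}-x^n\|^2&\le\|x^n-z\|^2+2\langle g^n,z-x^{n+1}\rangle,\\
\|y^n-x^{n+1}\|^2+\|y^n-x^n\|^2&\le\|x^n-x^{n+1}\|^2+2\langle g^{n-1},x^{n+1}-y^n\rangle .
\end{aligned}$$

By (A1), $\langle g^n,z\rangle\le\langle g^n,y^n\rangle$. Adding the two lines therefore gives

$$V_{n+1}(z)\le V_n(z)-r_n+2\langle g^n-g^{n-1},\,y^n-x^{n+1}\rangle . \tag{5}$$

By (4) and Proposition 2.1(ii), $\|y^n-x^{n+1}\|\le\|g^n-g^{n-1}\|$. So the last term of (5) is at most

$$2\|g^n-g^{n-1}\|^2\le2\rho^2\|y^n-y^{n-1}\|^2\le4\rho^2r_n,$$

where the final step is $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$. Hence

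$$V_{n+1}(z)\le V_n(z)-(1-4\rho^2)\,r_n\qquad\text{for all } n\ge N,\ z\in\mathrm{Sol}(A,C). \tag{6}$$

Since a solution exists, $V_n\ge0$ and $4\rho^2<1$, inequality (6) shows that $\{x^n\}$ is bounded and $r_n\to0$. Choose a subsequence $x^{n_j}\to\bar x\in C$. Because $r_n\to0$, both $y^{n_j}$ and $y^{n_j-1}$ also tend to $\bar x$. By continuity, the middle equation of (4) gives $\bar x=P_C(\bar x-\lambda A(\bar x))$. Thus $\bar x\in\mathrm{Sol}(A,C)$ by Proposition 2.1(i).

Now (6) applies with $z=\bar x$. The sequence $\{V_n(\bar x)\}_{n\ge N}$ is nonincreasing and tends to $0$ along $n_j$. Therefore $\|x^n-\bar x\|^2\le V_n(\bar x)\to0$. ∎

**Remark 3.1.** The proof avoids the following steps of the earlier complete arguments.

- In [7] and [3, Section 4], the error term is split by Young's inequality and redistributed over several distances with different coefficients. This is the source of the bound $\frac13$. Here the sum of the two projection inequalities already contains $V_{n+1}$, and the whole error is charged to $r_n$.
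- Both proofs pass to the limit in the update for $x^{n+1}$, which requires first showing that $x^{n+1}-x^n\to0$. The update for $y^n$ needs only $r_n\to0$.
- Convergence of the whole sequence is derived in [7] from the existence of $\lim\|x^n-z\|$, and in [3] from a summed inequality and an $\varepsilon$-argument. Here it is read off from (6).
- In [7], the step sizes are treated by contradiction along a subsequence. Here it is enough to note that the failures of (3) must stop.

The following example shows why $V_n$ has a second term and why the theorem is restricted to infinite runs.

**Example 3.1.** Let $C=\mathbb{R}$ and $A(x)=x$, so that $\mathrm{Sol}(A,C)=\{0\}$. Take $\lambda_0=\frac14$, $\rho=0.3$ and $y^{-1}=y^0=4$. The test (3) always holds.

- If $x^0=1$, then $x^1=0$, $y^1=-1$ and $x^2=\frac14$. The distance to the solution increases from $x^1$ to $x^2$, whereas $V_1(0)=16$ and $V_2(0)=\frac{13}{8}$.
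- If $x^0=5$, then $x^1=4=y^0$, and Step 2 stops at a point that is not a solution.

The second defect is removed by stopping only when $x^{n+1}=y^n=x^n$. In that case $x^n=P_C(x^n-\lambda_nA(x^n))$, so $x^n$ is a solution. The proof of Theorem 3.1 does not use Step 2, so it also covers infinite runs under this stopping rule.

## 4. Conclusion

For a solvable variational inequality in $\mathbb{R}^M$ with a pseudomonotone Lipschitz mapping, every infinite run of the self-adaptive Popov method converges to a solution when $0<\rho<\frac12$. This includes the theorem of Linh and Thang. Once the step size has become constant, the proof consists of one descent inequality, applied first to an arbitrary solution and then to a cluster point.

## REFERENCES

[1] G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

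[2] L.D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes of the Academy of Sciences of the USSR*, vol. 28, no. 5, 1980.

[3] F. Orabona, "Last-iterate convergence of optimistic multiplicative weight update," arXiv:2606.11773, 2026.

[4] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "On the convergence of single-call stochastic extra-gradient methods," *Advances in Neural Information Processing Systems*, vol. 32, 2019, arXiv:1908.08465.

[5] L.T.T. Hai, T.Q. Trinh, and P.T. Vuong, "A refined convergence analysis of Popov's algorithm for pseudomonotone variational inequalities," *Optimization*.

[6] T.N. Hai, "Two modified extragradient algorithms for solving variational inequalities," *Journal of Global Optimization*, vol. 78, no. 1, pp. 91–106, 2020.

[7] D.H. Linh and N.T. Thang, "A new iterative method for solving pseudomonotone variational inequalities," *TNU Journal of Science and Technology*, 2023, doi:10.34238/tnu-jst.7344.

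[8] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu, "Online optimization with gradual variations," *Proceedings of the 25th Annual Conference on Learning Theory*, 2012.

[9] E. Greenberg and N. Loizou, "Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities," arXiv:2610.16886, 2026.

[10] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.
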